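\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dens}{dens}

\begin{document}

\title{Sharp Worst-Case Bounds for $\alpha$-Potential Stochastic Differential Games with Weakly Coupled Dynamics}
\author{Claude}
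\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop $N$-player stochastic differential games with random coefficients, controlled diffusion and common noise. Each state enters the dynamics of the other players with weight $O(1/N)$, and the costs have bounded second derivatives. Let $\theta\in[0,1]$. Suppose that the state coefficients are Lipschitz, with $\theta$-H\"older state derivatives when $\theta>0$, and that controls and initial states have bounded moments of order $2+\theta$. We bound $\alpha$ by two graph densities and a power mean, with exponent $1/\theta$, of the players' externalities. For every $\theta$ and every array of bounds on the cost derivatives involved, some game attains this estimate up to a constant factor. At $\theta=0$ the estimate is at most a constant times the row-sum bound of Guo, Li and Zhang, and it can be smaller by a factor of order $N$. For smooth dynamics, three moments are exactly what is needed to replace the largest externality by the average one.
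\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}

A Nash equilibrium (NE) \cite{Nash} solves $N$ optimization problems at once, each depending on the solutions of the others. In a stochastic differential game these are stochastic control problems, and it is natural to ask when a single optimization problem can replace them.

\paragraph{Potential games.}
Monderer and Shapley \cite{MS} singled out the games in which one function records the change of cost caused by every unilateral deviation. Such a function exists exactly when the cost changes of the deviating players add up to zero along every closed chain of deviations. Games close to this class were studied in \cite{COP}.

\paragraph{$\alpha$-potential games.}
For dynamic games, an error $\alpha$ in the potential identity was allowed in \cite{GLMSW} and \cite{GLZ}. A minimizer of the resulting $\alpha$-potential function is an $\alpha$-NE. The usefulness of this reduction therefore depends on the infimum $\alpha^*$ of the admissible errors.

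\paragraph{$\alpha$-NE and estimation of $\alpha$.}
The method of \cite{GLZ} bounds the asymmetry of the mixed second derivatives of the cost functionals for each pair of players, and then takes the largest row sum. X.~Guo, Xun Li and L.~Zhang \cite[Theorem 4.1]{BSDE} apply it to weakly coupled dynamics with controlled diffusion. For twice differentiable coefficients they state that
\begin{equation}\label{old1}
\Big|\frac{\delta^2V_i}{\delta u_i\delta u_j}(\bu;u_i',u_j'')-\frac{\delta^2V_j}{\delta u_j\delta u_i}(\bu;u_j'',u_i')\Big|
\le\tilde C^{i,j}\|u_i'\|_{\mathcal H^2}\|u_j''\|_{\mathcal H^2},
\end{equation}
where $\tilde C^{i,j}$ is built from derivatives of the differences of the costs. For convex, $\mathcal H^2$-bounded control sets containing $0$ they deduce
\begin{equation}\label{old2}
\alpha^*\le C\max_i\sum_{j\ne i}\tilde C^{i,j}.
\end{equation}

Largest row sums also appear in the later bounds for static network games \cite{RJPKT}, for linear-quadratic games with general coupling \cite{HS}, and for nonlinear games with decoupled Lipschitz dynamics \cite[Theorem 2.1]{GWZ}. The last result is the closest to ours in method, since its potential is built on the state-control space and does not differentiate the dynamics. Jump diffusions \cite{GLZj} and closed-loop strategies \cite{LZ} have been treated as well. They are outside the scope of this paper.

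\paragraph{Our approach.}
We determine the best bound, up to a constant factor, in terms of the sizes of the cost derivatives listed in (\ref{data}) below. Let $\kappa/N$ be the weight of one state in the dynamics of another player. Assume $\theta$-H\"older state derivatives and bounded moments of order $2+\theta$, as made precise in (H1)--(H3). Theorem \ref{main} gives
\begin{equation}\label{new}
\alpha^*\le C\Big[\dens(c)+\kappa\dens(m)+\kappa\Big(\frac1N\sum_{i=1}^N\eps_i^{1/\theta}\Big)^{\theta}\Big].
\end{equation}
Here $c$ measures the direct asymmetry of the costs and $m$ the asymmetry transmitted by the dynamics. The density of a matrix is the largest \emph{average} row sum of a principal submatrix. The externality $\eps_i$ measures how differently player $i$ and a typical player $k$ value the state of $k$. For $\theta=0$ the power mean is $\max_i\eps_i$. The estimate improves (\ref{old2}) in three ways.

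\begin{enumerate}
\item At $\theta=0$ it needs only Lipschitz dynamics and $\mathcal H^2$-bounded control sets, which may be nonconvex. It is at most a constant times (\ref{old2}) and can be smaller by a factor of order $N$. The potential is then an ordinary cost functional.
\item It is optimal. For every $\theta$ and every prescribed array of derivative bounds, some game attains (\ref{new}) up to an absolute constant (Theorem \ref{lower}).
\item It identifies the role of integrability. Let the dynamics be smooth and the controls bounded in $\mathcal H^p$, $p\ge2$. In a class of games where $n$ of the $N$ players have externality of order one, the worst value of $\alpha^*$ has exact order $\kappa(n/N)^{\min\{p-2,1\}}$ (Corollary \ref{threshold}).
\end{enumerate}

Our proof cannot pass through (\ref{old1}), because that inequality fails under the hypotheses of \cite{BSDE}; see Proposition \ref{counter}. The conclusion (\ref{old2}) is nevertheless true, since it follows from (\ref{new}). We use finite differences throughout. A potential on the state-control space first removes the direct interactions. What remains of each cost is an externality, which depends on the other players in a H\"older way. We regularize each externality at a scale adapted to its size, and the choice of these scales produces the power mean.

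Several ingredients are classical: the cycle test and the player-by-player construction of a potential \cite{MS}, the ordering of a graph by repeated removal of a vertex of least degree \cite{MB}, and Lipschitz regularization by an infimum \cite{McS}.

\paragraph{Organization.}
Section \ref{s2} fixes the model. Section \ref{s3} represents unilateral cost differences through externalities. The bounds on $\alpha$ and several examples are in Section \ref{s4}. Section \ref{s5} proves the main results and ends with concluding remarks. The lemmas are proved in Section \ref{s6}.

\section{Mathematical Set-up and Preliminaries}\label{s2}

\paragraph{Notation.}
Let $N\ge2$ and $I_N=\{1,\dots,N\}$. Player indices range over $I_N$. For $x=(x_k)_{k\in I_N}$ put $\av{x}=N^{-1}\sum_k|x_k|$. Diffusion matrices carry the Hilbert--Schmidt norm, and derivatives carry the operator norm.

A filtered probability space satisfying the usual conditions supports a finite-dimensional Brownian motion $W$ on $[0,T]$. For a progressively measurable process $Y$, write
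\[
\|Y\|_{\mathcal H^q}=\Big(\E\int_0^T|Y_t|^q\dd t\Big)^{1/q},\qquad
\|Y\|_{\mathcal S^q}=\Big(\E\sup_{t\le T}|Y_t|^q\Big)^{1/q}.
\]
Let $\mu=\mathrm dt+\delta_T$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu\otimes\PP)$. For a function of $(t,\omega,z)$, $\|\cdot\|_\infty$ is the $\mu\otimes\PP$-essential supremum of its supremum over $z$.

\paragraph{Mathematical setup and assumptions.}
States and controls take values in Euclidean spaces. Player $k$ chooses a progressively measurable control $u_k$ from a nonempty set $\cA_k$. A profile $\bu\in\cA^{(N)}=\prod_k\cA_k$ determines $X^\bu=(X_k^\bu)_k$ through
\begin{equation}\label{sde}
\mathrm dX_{t,k}=b_k(t,X_t,u_{t,k})\dd t+\sigma_k(t,X_t,u_{t,k})\dd W_t,\qquad X_{0,k}=\xi_k,
\end{equation}
where $\xi_k$ is $\mathcal F_0$-measurable. This form includes both private and common noise. Player $i$ minimizes
\[
V_i(\bu)=\E\Big[\int_0^Tf_i(t,X_t^\bu,\bu_t)\dd t+g_i(X_T^\bu)\Big].
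\]
All coefficients may be random.

To treat the two costs together, write $z_k=(x_k,u_k)$. Set $h_i(t,z)=f_i(t,x,u)$ for $t<T$ and $h_i(T,z)=g_i(x)$. With $Z_k^\bu=(X_k^\bu,u_k)$ and the convention $u_{T,k}=0$, we have $V_i(\bu)=\E\int h_i(t,Z_t^\bu)\dd\mu$.

Fix $\theta,\kappa\in[0,1]$ and $L,R>0$, and put
\[
p=2+\theta,\qquad p'=\frac{p}{1+\theta},\qquad w_{kj}=\one_{k=j}+\frac\kappa N .
\]
The exponents $p$ and $p'$ are conjugate.

\begin{enumerate}
\item[\textbf{(H1)}] \textbf{[Dynamics]} Each $\varphi_k\in\{b_k,\sigma_k\}$ is progressively measurable, $|\varphi_k(t,0,0)|\le L$, and
\[
|\varphi_k(t,x,u)-\varphi_k(t,x',u')|\le L\Big(|u-u'|+\sum_jw_{kj}|x_j-x_j'|\Big).
\]
If $\theta>0$, then $\varphi_k$ is also continuously differentiable in $x$, and for all $j$
\[
|\partial_{x_j}\varphi_k(t,x,u)-\partial_{x_j}\varphi_k(t,x',u)|
\le Lw_{kj}\big(|x_k-x_k'|+|x_j-x_j'|+\av{x-x'}\big)^\theta .
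\]
\item[\textbf{(H2)}] \textbf{[Costs]} Each $h_i$ is jointly measurable and twice continuously differentiable in $z$. The norms $\|h_i(\cdot,0)\|_1$, $\|\partial_zh_i(\cdot,0)\|_p$ and $\|\partial^2_{zz}h_i\|_\infty$ are finite.
\item[\textbf{(H3)}] \textbf{[Moments]} For all $k$ and $u_k\in\cA_k$, we have $\|\xi_k\|_{L^p}\le R$ and $\|u_k\|_{\mathcal H^p}\le R$.
\end{enumerate}

Equation (\ref{sde}) then has a unique solution in $\mathcal S^p$, and the costs are finite. Unless stated otherwise, $C$ denotes a constant depending only on $T,L,R$. In particular it does not depend on $N$, $\theta$, $\kappa$, the dimensions or the costs.

\begin{remark}\label{smooth}\rm
We call the dynamics \emph{smooth} if they satisfy assumption (A1) of \cite{BSDE}, with constants independent of $N$. There the coefficients are twice differentiable functions $\varphi_k(t,x_k,y,u_k)$, bounded at the origin and evaluated at $y=x$. Their first and second derivatives in $(x_k,u_k)$ are bounded. The derivatives $\partial_{y_j}$, $\partial^2_{x_ky_j}$, $\partial^2_{u_ky_j}$ and $\partial^2_{y_jy_j}$ are bounded by $L_y/N$, and $\partial^2_{y_jy_{j'}}$ is bounded by $L_y/N^2$ for $j\ne j'$.

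The mean value theorem gives (H1) with $\theta=1$, $\kappa=\min\{1,L_y\}$ and a suitable $L$. Since $|\partial_{x_j}\varphi_k|\le Lw_{kj}$ and $\min\{2,r\}\le2r^\theta$, smooth dynamics satisfy (H1) for every $\theta\in[0,1]$, with $2L$ in place of $L$.
\end{remark}

Let $\Delta_{ik}=h_i-h_k$. The costs enter our estimates only through the arrays
\begin{equation}\label{data}
c_{ik}=\|\partial^2_{z_iz_k}\Delta_{ik}\|_\infty,\qquad
a_{ik}=\|\partial_{x_k}\Delta_{ik}(\cdot,0)\|_p,\qquad
\ell_{ikj}=\|\partial^2_{x_kz_j}\Delta_{ik}\|_\infty\qquad(k,j\ne i).
\end{equation}
The case $k=j$ is included. Entries with $k=i$ or $j=i$ are defined to be zero. The matrix $c$ is symmetric. Set
\begin{equation}\label{derived}
e_{ik}=a_{ik}+\sum_j\ell_{ikj},\qquad
\eps_i=\frac1N\sum_ke_{ik},\qquad
m_{ij}=\frac1N\Big(e_{ij}+\sum_k\ell_{ikj}\Big).
\end{equation}

\paragraph{$\alpha$-potential games and $\alpha$-Nash equilibrium.}
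A \emph{deviation of player $i$} is a pair of profiles $\bu,\bu'$ that agree outside coordinate $i$. For a function $\Psi$ of the profile, we then write $\delta\Psi=\Psi(\bu')-\Psi(\bu)$.

\begin{definition}[\cite{GLMSW,GLZ}]
A function $\Phi:\cA^{(N)}\to\mathbb R$ is an $\alpha$-potential function if $|\delta V_i-\delta\Phi|\le\alpha$ for every $i$ and every deviation of player $i$. We write $\alpha^*$ for the infimum of those $\alpha$ for which such a function exists.
\end{definition}

A profile that minimizes $\Phi$ up to $\eta$ is an $(\alpha+\eta)$-NE. To bound $\alpha^*$ from below, consider a \emph{cycle} $\bu^0,\dots,\bu^K=\bu^0$ whose $r$-th step is a deviation of player $i_r$. The increments of any $\Phi$ sum to zero along the cycle, so
\begin{equation}\label{cycle}
\alpha^*\ge\frac1K\sum_{r=1}^K\big(V_{i_r}(\bu^r)-V_{i_r}(\bu^{r-1})\big).
\end{equation}
We call the sum in (\ref{cycle}) the \emph{circulation}.

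\paragraph{Densities and power means.}
For a nonnegative $N\times N$ matrix $Q$ with zero diagonal, define
\[
\dens(Q)=\max_{\emptyset\ne S\subset I_N}\frac1{|S|}\sum_{i,j\in S}Q_{ij}.
\]
This is at most the largest row sum of $Q$. Put $M_\theta(\eps)=(N^{-1}\sum_i\eps_i^{1/\theta})^\theta$ for $\theta>0$, and $M_0(\eps)=\max_i\eps_i$. The symmetry of $c$ and the inequalities $\eps_i\le\sum_jm_{ij}\le2\eps_i$ give
\begin{equation}\label{elem}
\max_{i,k}c_{ik}\le\dens(c),\qquad M_1(\eps)\le\dens(m)\le2M_0(\eps).
\end{equation}
We use the following weighted form of the ordering in \cite{MB}.

\begin{lemma}\label{order}
There is a total order $\prec$ on $I_N$ such that $\sum_{j\succ i}(Q_{ij}+Q_{ji})\le2\dens(Q)$ for every $i$.
\end{lemma}

\section{Representation of Unilateral Cost Differences}\label{s3}

Assumptions (H1)--(H3) are in force in this section. Fix a reference control $o_i\in\cA_i$ for each player. Let $\bu^{(i)}$ be the profile $\bu$ with $u_i$ replaced by $o_i$.

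\subsection{Sensitivity process $Y$}

\begin{lemma}\label{first}
For all $\bu$ and $k$, $\|X_k^\bu\|_{\mathcal S^p}\le C$. If $\bu$ and $\bv$ agree outside $J\subset I_N$, then
\[
\|X_k^\bu-X_k^\bv\|_{\mathcal S^p}\le C\big(\one_{k\in J}+\kappa|J|/N\big).
\]
In particular, $Y^{i,\bu}:=X^\bu-X^{\bu^{(i)}}$ satisfies $\|Y_k^{i,\bu}\|_{\mathcal S^p}\le Cw_{ki}$.
\end{lemma}

Number the players in the order given by Lemma \ref{order} for $Q=c$. With $z^{[k]}=(z_1,\dots,z_k,0,\dots,0)$, define
\begin{equation}\label{Phi0}
F(t,z)=\sum_{k=1}^N\big[h_k(t,z^{[k]})-h_k(t,z^{[k-1]})\big],\qquad
\Phi_0(\bu)=\E\int F(t,Z_t^\bu)\dd\mu .
\end{equation}
Let $P_{ik}=\partial_{x_k}\Delta_{ik}$ and $Z^{i,\bu,s}=sZ^\bu+(1-s)Z^{\bu^{(i)}}$. The \emph{externality functional} of player $i$ is
\begin{equation}\label{psi}
\psi_i(\bu)=\sum_{k\ne i}\int_0^1\E\int P_{ik}(t,Z_t^{i,\bu,s})\cdot Y_{t,k}^{i,\bu}\dd\mu\dd s .
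\end{equation}

\begin{proposition}\label{reduce}
Every deviation of player $i$ satisfies
\[
|\delta V_i-\delta\Phi_0-\delta\psi_i|\le C\dens(c).
\]
Moreover, $|\psi_i(\bu)|\le C\kappa(\eps_i+\dens(c))$ for all $\bu$.
\end{proposition}

\subsection{Sensitivity process $U$}

We next measure how $Y^{i,\bu}$ changes when a whole group of other players deviates.

\begin{lemma}\label{second}
Let $\bu$ and $\bv$ agree outside a nonempty set $J$, and let $i\notin J$. Then $U=Y^{i,\bu}-Y^{i,\bv}$ satisfies
\[
\|U_k\|_{\mathcal S^{p'}}\le\frac{C\kappa}N\Big(\one_{k\in J}+\Big(\frac{|J|}N\Big)^\theta\Big),\qquad k\ne i.
\]
\end{lemma}

\begin{proposition}\label{modulus}
For $\bu,\bv,J,i$ as in Lemma \ref{second},
\[
|\psi_i(\bu)-\psi_i(\bv)|\le C\kappa\Big(\dens(c)+\sum_{j\in J}m_{ij}+\eps_i\Big(\frac{|J|}N\Big)^\theta\Big).
\]
\end{proposition}

The next statement explains why we use differences in place of derivatives.

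\begin{proposition}\label{counter}
There is a three-player game with deterministic coefficients, smooth dynamics and quadratic costs for which the left side of (\ref{old1}) at $\bu=0$ is unbounded over directions of unit $\mathcal H^2$ norm.
\end{proposition}

The obstruction is a product of one adjoint process and two sensitivity processes. Second moments of the three factors do not control its expectation.

\section{Estimation of $\alpha$}\label{s4}

We begin with a lemma that holds for arbitrary strategy sets.

\begin{lemma}\label{regular}
Let $m$ be a nonnegative matrix with zero diagonal, $\eps$ a nonnegative vector, and $\eta\ge0$. Suppose that functions $\psi_i:\cA^{(N)}\to\mathbb R$ satisfy
\[
|\psi_i(\bu)-\psi_i(\bv)|\le\eta+\sum_{j\in J}m_{ij}+\eps_i(|J|/N)^\theta
\]
whenever $\bu,\bv$ agree outside a nonempty set $J$ with $i\notin J$. Then there is $\Psi:\cA^{(N)}\to\mathbb R$ such that, for every $i$ and every deviation of player $i$,
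\[
|\delta\psi_i-\delta\Psi|\le\eta+2\dens(m)+2M_\theta(\eps).
\]
\end{lemma}

\begin{theorem}\label{main}
Let $\theta\in[0,1]$ and assume {\rm(H1)--(H3)}. Then the game has an $\alpha$-potential function with
\begin{equation}\label{bound}
\alpha\le C\,\fB_\theta,\qquad
\fB_\theta:=\dens(c)+\kappa\dens(m)+\kappa M_\theta(\eps),
\end{equation}
where $C$ depends only on $T,L,R$. For $\theta=0$, the function $\Phi_0$ in (\ref{Phi0}) has this property.
\end{theorem}

By (\ref{elem}), $\fB_0$ is within a factor $3$ of $\dens(c)+\kappa\max_i\eps_i$. Likewise, $\fB_1$ is within a factor $2$ of $\dens(c)+\kappa\dens(m)$.

For the converse, prescribe $N\ge2$, $\theta,\kappa\in[0,1]$ and any nonnegative arrays $c,a,\ell$, with $c$ symmetric and with the zero entries specified after (\ref{data}). Compute $\eps$, $m$ and $\fB_\theta$ from them. Call a game \emph{compatible} if it satisfies (H1)--(H3) with $T=R=2$ and $L=1$, and its own arrays (\ref{data}) are entrywise at most the prescribed ones. Since $\fB_\theta$ is monotone in the arrays, every compatible game has $\alpha^*\le C\fB_\theta$ with an absolute constant $C$.

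\begin{theorem}\label{lower}
There is an absolute constant $\gamma>0$ such that the following hold for all prescribed data.
\begin{enumerate}
\item[\rm(i)] Some compatible game with deterministic coefficients and $[0,1]$-valued controls has $\alpha^*\ge\gamma\,\fB_\theta$.
\item[\rm(ii)] Some compatible game with smooth dynamics has
\begin{equation}\label{weak}
\alpha^*\ge\gamma\Big(\dens(c)+\kappa\dens(m)+\kappa\max_{S\ne\emptyset}\Big(\frac{|S|}N\Big)^\theta\frac1{|S|}\sum_{i\in S}\eps_i\Big).
\end{equation}
If $\theta=1$, its controls can be taken $[0,1]$-valued.
\end{enumerate}
\end{theorem}

Part (i) shows that more moments alone do not improve (\ref{bound}). Part (ii) shows that more smoothness alone does not improve the exponent of the mean.

\begin{corollary}\label{compare}
In the setting of \cite[Theorem 4.1]{BSDE}, with the $L^\infty$ norms there taken also over $\omega$,
\[
\fB_0\le C'\max_i\sum_{j\ne i}\tilde C^{i,j},
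\]
where $C'$ does not depend on $N$ or on the costs. In particular, (\ref{old2}) holds.
\end{corollary}

\begin{corollary}\label{threshold}
Let $q\ge2$ and $\theta=\min\{q-2,1\}$. Let $\bar\alpha_q$ be the supremum of $\alpha^*$ over compatible games with smooth dynamics whose controls are bounded by $2$ in $\mathcal H^q$. Up to absolute constant factors:
\begin{enumerate}
\item[\rm(i)] $\bar\alpha_q$ equals $\fB_\theta$ if $q=2$ or $q\ge3$;
\item[\rm(ii)] $\bar\alpha_q$ lies between $(1+\log N)^{-\theta}\fB_\theta$ and $\fB_\theta$ if $2<q<3$;
\item[\rm(iii)] if $1\le n\le N$, $c=a=0$ and $\ell_{ikj}=N^{-1}\one_{i\le n}$ for $k,j\ne i$, then $\bar\alpha_q$ equals $\kappa(n/N)^{\min\{q-2,1\}}$ for every $q\ge2$.
\end{enumerate}
Thus, for smooth dynamics, the averaged bound $\alpha^*\le C(\dens(c)+\kappa\dens(m))$ holds uniformly in $N$ and the costs if and only if $q\ge3$.
\end{corollary}

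In the following examples the states and controls are scalar, and (H1)--(H3) hold. A cost shared by all players may be added without changing (\ref{data}). So may a cost for each player that depends only on her own control.

\begin{example}[A few private objectives]\rm
Let $f_i=x_i^2/2$ for $i\le n$, and let all other costs vanish. Then $c=0$ and $\eps_i\le n/N$ for every $i$. Hence $\alpha^*\le C\kappa n/N$, already for $\theta=0$. The right side of (\ref{old2}) stays bounded away from zero even for $n=1$, because each $\tilde C^{1,j}$ contains a fixed multiple of $N^{-1}\|\partial^2_{x_1x_1}\Delta_{1j}\|_\infty$.
\end{example}

\begin{example}[A hub]\rm
Let $f_1=u_1N^{-1}\sum_{j>1}u_j$, and let all other costs vanish. The first row of $c$ sums to $1-1/N$, whereas $\dens(c)\le2/N$ and $\eps=0$. Hence $\alpha^*\le C/N$. This gain over a row-sum bound is present also for decoupled dynamics.
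\end{example}

\begin{example}[Players concerned with the whole population]\rm
Let $f_i=(2N)^{-1}(\sum_{k\ne i}x_k)^2$ for $i\le n$, and let all other costs vanish. The arrays are those of Corollary \ref{threshold}(iii), so $\alpha^*\le C\kappa(n/N)^\theta$. For any fixed $\theta>0$, we get $\alpha^*\to0$ whenever $n=o(N)$, with or without common noise.
\end{example}

\section{Proof of Main Results}\label{s5}

We omit the time argument where convenient.

\paragraph{Proof of Proposition \ref{reduce}.}
Differentiating (\ref{Phi0}) gives
\[
\partial_{z_k}F(z)=\partial_{z_k}h_k(z^{[k]})+\sum_{j>k}\big[\partial_{z_k}h_j(z^{[j]})-\partial_{z_k}h_j(z^{[j-1]})\big].
\]
The same expression with every $h_j$ replaced by $h_k$ telescopes to $\partial_{z_k}h_k(z)$. Therefore
\begin{equation}\label{static}
|\partial_{z_k}(h_k-F)(z)|
=\Big|\sum_{j>k}\big[\partial_{z_k}\Delta_{kj}(z^{[j]})-\partial_{z_k}\Delta_{kj}(z^{[j-1]})\big]\Big|
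\le\sum_{j>k}c_{kj}|z_j| .
\end{equation}
By our numbering, $\sum_{j>k}c_{kj}\le\dens(c)$. Lemma \ref{first} and (H3) give
\[
\|Z_j^{i,\bu,s}\|_p\le C,\qquad \sum_k\|Z_k^\bu-Z_k^{\bu^{(i)}}\|_p\le C.
\]

Integrate the gradient of $h_i-F$ along the segment from $Z^{\bu^{(i)}}$ to $Z^\bu$, and write $\partial_{z_k}(h_i-F)=\partial_{z_k}(h_k-F)+\partial_{z_k}\Delta_{ik}$. For $k\ne i$, only the state component of $z_k$ changes along this segment. Thus the terms containing $\Delta_{ik}$ add up to $\psi_i(\bu)$. The other terms are controlled by (\ref{static}) and the Cauchy--Schwarz inequality, which gives
\[
\big|(V_i-\Phi_0)(\bu)-(V_i-\Phi_0)(\bu^{(i)})-\psi_i(\bu)\big|\le C\dens(c).
\]
The profile $\bu^{(i)}$ does not depend on $u_i$. Applying this inequality at both ends of a deviation proves the first claim.

By (\ref{data}),
\begin{equation}\label{Plip}
|P_{ik}(z)-P_{ik}(z')|\le c_{ik}|z_i-z_i'|+\sum_j\ell_{ikj}|z_j-z_j'|.
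\end{equation}
Taking $z'=0$, we obtain
\begin{equation}\label{Psize}
\|P_{ik}(Z^{i,\bu,s})\|_p\le C(e_{ik}+c_{ik}).
\end{equation}
Since $p'\le p$, Lemma \ref{first} gives $\|Y_k^{i,\bu}\|_{p'}\le C\kappa/N$ for $k\ne i$. H\"older's inequality and (\ref{elem}) now prove the second claim. \hfill$\Box$

\paragraph{Proof of Proposition \ref{modulus}.}
Put $\nu=|J|/N$. Apply Lemma \ref{first} to the pairs $(\bu,\bv)$ and $(\bu^{(i)},\bv^{(i)})$. This gives $\|Z_j^{i,\bu,s}-Z_j^{i,\bv,s}\|_p\le C(\one_{j\in J}+\nu)$. As $i\notin J$, (\ref{Plip}) implies
\begin{equation}\label{Pvar}
\|P_{ik}(Z^{i,\bu,s})-P_{ik}(Z^{i,\bv,s})\|_p\le C\Big(\sum_{j\in J}\ell_{ikj}+\nu(e_{ik}+c_{ik})\Big).
\end{equation}
The difference of the integrands in (\ref{psi}) is
\[
\big[P_{ik}(Z^{i,\bu,s})-P_{ik}(Z^{i,\bv,s})\big]\cdot Y_k^{i,\bu}+P_{ik}(Z^{i,\bv,s})\cdot U_k .
\]
Apply H\"older's inequality with exponents $p,p'$. For the first term use (\ref{Pvar}) and Lemma \ref{first}. For the second use (\ref{Psize}) and Lemma \ref{second}. Since $\nu\le\nu^\theta$,
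\[
|\psi_i(\bu)-\psi_i(\bv)|\le\frac{C\kappa}N\sum_{k\ne i}\Big[\sum_{j\in J}\ell_{ikj}+(e_{ik}+c_{ik})(\one_{k\in J}+\nu^\theta)\Big].
\]
The claim follows from (\ref{derived}) and (\ref{elem}). \hfill$\Box$

\paragraph{Proof of Proposition \ref{counter}.}
Take $T=2$, zero initial states and
\[
\mathrm dX_1=u_1\dd t,\qquad \mathrm dX_2=u_2\dd t,\qquad \mathrm dX_3=\sin X_1\sin X_2\dd t+\mathrm dW^3 .
\]
Let $g_1=x_3^2/2$, and let all other costs vanish. For $K>0$ put $\Omega_0=\{W_1^3>K\}$ and $v_t=\PP(\Omega_0)^{-1/2}\one_{\Omega_0}\one_{t\ge1}$. This control is bounded and adapted, and $\|v\|_{\mathcal H^2}=1$. With $y_t=\int_0^tv_r\dd r$,
\[
V_1(sv,s'v,0)=\frac12\,\E\Big(W_2^3+\int_0^2\sin(sy_t)\sin(s'y_t)\dd t\Big)^2 .
\]
Since $y$ is bounded, we may differentiate under the expectation. The mixed derivative at $s=s'=0$ equals
\[
\E\Big[W_2^3\int_0^2y_t^2\dd t\Big]=\frac13\,\E[W_1^3\mid\Omega_0]\ge\frac K3 .
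\]
As $V_2=0$ and $K$ is arbitrary, the claim follows. \hfill$\Box$

\paragraph{Proof of Theorem \ref{main}.}
By Proposition \ref{modulus}, Lemma \ref{regular} applies to the functionals (\ref{psi}), with $\eta=C\kappa\dens(c)$, the matrix $C\kappa m$ and the vector $C\kappa\eps$. It yields $\Psi$ with $|\delta\psi_i-\delta\Psi|\le C\fB_\theta$. By Proposition \ref{reduce}, $\Phi=\Phi_0+\Psi$ satisfies $|\delta V_i-\delta\Phi|\le C\fB_\theta$.

For $\theta=0$, the second part of Proposition \ref{reduce} gives $|\delta\psi_i|\le C\fB_0$. Hence $\Phi_0$ alone suffices. \hfill$\Box$

\paragraph{Proof of Theorem \ref{lower}.}
We construct three games. All have scalar states and controls, with $\sigma_k=0$, $\xi_k=0$ and $g_k=0$. The numbers $\gamma_1,\gamma_2,\dots$ are positive absolute constants.

Given disjoint sets $A,D\subset I_N$, we use the costs
\begin{equation}\label{cost}
f_i=\frac12\sum_{k\in D}x_k\Big(a_{ik}+\sum_{j\in D}\ell_{ikj}u_j\Big)\quad(i\in A),\qquad f_i=0\quad(i\notin A).
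\end{equation}
No $f_k$ depends on $z_k$. Hence $\partial^2_{z_iz_k}\Delta_{ik}=0$ and $\partial_{x_k}\Delta_{ik}=\partial_{x_k}h_i$, so these costs respect the prescribed arrays. Write
\[
\eps_i^D=\frac1N\sum_{k\in D}\Big(a_{ik}+\sum_{j\in D}\ell_{ikj}\Big).
\]
In Steps 1 and 2, every $\cA_k$ consists of the deterministic constant controls with values in $[0,1]$.

\medskip\noindent\emph{Step 1: the densities.}
Fix a nonempty set $S$ and a subset $A\subset S$. Put $B=S\setminus A$ and $D=I_N\setminus A$. For $i\in A$, add $u_i\sum_{j\in B}c_{ij}u_j$ to the cost (\ref{cost}). The new costs still respect the arrays. Take
\[
b_i=u_i\one_{t<1}\quad(i\in A),\qquad
b_k=\one_{t\ge1}\,\frac{\kappa}{2N}\,\sin u_k\sum_{i\in A}\sin x_i\quad(k\in D).
\]
These dynamics are smooth and satisfy (H1) with $L=1$ for every $\theta$.

If all controls lie in $\{0,1\}$, then for $k\in D$
\[
X_{t,k}=(t-1)_+\frac{\kappa\sin^21}{2N}\,u_k\sum_{i\in A}u_i .
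\]
So when $i\in A$ switches from $0$ to $1$, her cost increases by
\[
2\sum_{j\in B}c_{ij}u_j+\frac{\gamma_1\kappa}N\sum_{k\in D}u_k\Big(a_{ik}+\sum_{j\in D}\ell_{ikj}u_j\Big),\qquad\gamma_1=\frac{\sin^21}8 .
\]

Keep the players outside $S$ at $1$, and start those in $S$ at $0$. Moving one player at a time, switch $B$ on, then $A$ on, then $B$ off, then $A$ off. This cycle has $2|S|$ steps. Players in $B$ have zero cost, so the circulation is
\[
\sum_{i\in A}\Big[2\sum_{j\in B}c_{ij}+\frac{\gamma_1\kappa}N\Big(\sum_{k\in B}a_{ik}+\sum_{\substack{k,j\notin A\\ \{k,j\}\cap S\ne\emptyset}}\ell_{ikj}\Big)\Big].
\]

Now put each element of $S$ into $A$ independently with probability $1/2$. For $i\in S$ and $k,j\ne i$, the event $\{i\in A,\ k\notin A,\ j\notin A\}$ has probability at least $1/8$. Also, by (\ref{derived}),
\[
N\sum_{j\in S}m_{ij}\le2\Big(\sum_{k\in S}a_{ik}+\sum_{k,j:\,\{k,j\}\cap S\ne\emptyset}\ell_{ikj}\Big).
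\]
Hence some choice of $A$ gives circulation at least $\sum_{i,j\in S}(c_{ij}/2+\gamma_1\kappa m_{ij}/16)$. By (\ref{cycle}) and a suitable choice of $S$, we obtain a game with
\begin{equation}\label{low1}
\alpha^*\ge\gamma_2\max\{\dens(c),\kappa\dens(m)\}.
\end{equation}

\medskip\noindent\emph{Step 2: the power mean.}
Let $M=M_\theta(\eps)$, which we may assume positive. If $N\le3$, then $M\le3M_1(\eps)\le3\dens(m)$, and (\ref{low1}) proves (i). So let $N\ge4$. There are positive integers $n_i$ with
\begin{equation}\label{freq}
\sum_in_i\le2N,\qquad\sum_i\eps_in_i^{1-\theta}\ge NM .
\end{equation}
For $\theta>0$, take $n_i=\max\{1,\lceil(\eps_i/M)^{1/\theta}\rceil\}$. For $\theta=0$, take $n_i=N$ for one maximizer of $\eps_i$, and $n_i=1$ otherwise.

Partition $I_N$ into $A,B,D$ with $|A|=|B|=\lfloor N/4\rfloor\ge N/7$, so that $|D|\ge N/2$. For a uniformly random such partition and $k,j\ne i$,
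\[
\Pr(i\in A,\ k\in D,\ j\in D)\ge\frac17\cdot\frac{|D|(|D|-1)}{(N-1)(N-2)}\ge\frac1{28}.
\]
We can therefore fix a partition with
\begin{equation}\label{part}
\sum_{i\in A}\eps_i^Dn_i^{1-\theta}\ge NM/28 .
\end{equation}

Use the costs (\ref{cost}). Put $\bar x=|B|^{-1}\sum_{j\in B}x_j$ and $G_i(s)=n_i^{-\theta}\sin^2(\pi n_is)$, and take
\[
b_j=u_j\one_{t<1}\quad(j\in A\cup B),\qquad
b_k=\one_{t\ge1}\,\frac{\gamma_3\kappa}N\sum_{i\in A}G_i(\bar x)\sin x_i\quad(k\in D).
\]
We check (H1). For $k\in D$ and $t\ge1$, the nonzero state derivatives are
\[
\partial_{x_i}b_k=\frac{\gamma_3\kappa}NG_i(\bar x)\cos x_i\quad(i\in A),\qquad
\partial_{x_j}b_k=\frac{\gamma_3\kappa}{|B|}\cdot\frac1N\sum_{i\in A}G_i'(\bar x)\sin x_i\quad(j\in B).
\]
We have $|G_i|\le1$ and $|G_i'|\le\pi n_i^{1-\theta}$. By (\ref{freq}), both derivatives are at most $14\pi\gamma_3\kappa/N$ in absolute value.

For $\theta>0$, the inequality $\min\{1,r\}\le r^\theta$ gives
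\[
|G_i(s)-G_i(s')|\le\pi|s-s'|^\theta,\qquad |G_i'(s)-G_i'(s')|\le2\pi^2n_i|s-s'|^\theta .
\]
Sine and cosine are $\theta$-H\"older with constant $2$, and $|\bar x-\bar x'|\le7\av{x-x'}$. Finally, H\"older's inequality and (\ref{freq}) give
\[
\frac1N\sum_in_i^{1-\theta}|x_i-x_i'|^\theta\le2\av{x-x'}^\theta .
\]
Together with $N^{-1}\sum_in_i\le2$, these bounds prove (H1) with $L=1$ when $\gamma_3$ is a small enough absolute constant.

Keep the players in $D$ at $1$, and let $s$ be the average control of $B$. Then $\bar X_t=s$ for $t\ge1$. A switch of $i\in A$ from $0$ to $1$ increases $V_i$ by $\gamma_4\kappa G_i(s)\eps_i^D$, where $\gamma_4=\gamma_3(\sin1)/4$.

Start with all players of $A\cup B$ at $0$. Raise the controls of $B$ to $1$, one player after another, so that $s$ runs from $0$ to $1$. Interrupt this motion at every point $s=r/(2n_i)$ with $i\in A$ and $1\le r\le2n_i$. At that point let player $i$ switch on if $r$ is odd, and off if $r$ is even. At the end, return the players of $B$ to $0$.

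There are at most $4N$ switches in $A$, so this cycle has at most $8N+2|B|\le9N$ steps. Player $i$ switches on $n_i$ times, always at $G_i=n_i^{-\theta}$, and she always switches off at $G_i=0$. The circulation is thus $\gamma_4\kappa\sum_{i\in A}n_i^{1-\theta}\eps_i^D$. By (\ref{cycle}) and (\ref{part}), $\alpha^*\ge\gamma_4\kappa M/252$. Taking the better of this game and the game of Step 1 proves (i).

\medskip\noindent\emph{Step 3: smooth dynamics and rare events.}
Fix $S$ with $|S|=n\ge1$. We find a compatible game with smooth dynamics and
\begin{equation}\label{low3}
\alpha^*\ge\gamma_5\kappa\Big(\frac nN\Big)^\theta\frac1n\sum_{i\in S}\eps_i .
\end{equation}
If $n\ge N/8$ or $\theta=1$, then $(n/N)^\theta n^{-1}\sum_{i\in S}\eps_i\le8M_1(\eps)\le8\dens(m)$, and Step 1 applies. Assume $n<N/8$.

Put each element of $S$ into $A$ independently with probability $1/2$. Independently, let $B$ be a uniformly random $n$-element subset of $I_N\setminus S$, and set $D=I_N\setminus(A\cup B)$. Any player lies in $B$ with probability at most $1/7$. So for $i\in S$ and $k,j\ne i$,
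\[
\Pr(i\in A,\ k\in D,\ j\in D)\ge\frac18\cdot\frac57>\frac1{12}.
\]
Fix a choice with $\sum_{i\in A}\eps_i^D\ge\frac1{12}\sum_{i\in S}\eps_i$.

Let $K=N/n$, and choose $\Omega_0\in\mathcal F_1$ of probability $K^{-p}$. The process $\chi_t=K\one_{\Omega_0}\one_{1\le t<2}$ has $\|\chi\|_{\mathcal H^p}=1$. Let $\cA_k=\{s\chi:0\le s\le1\}$ for all $k$. Use the costs (\ref{cost}) with $a_{ik}$ replaced by $a_{ik}\chi_t$; they respect the arrays. Put $x_A=N^{-1}\sum_{i\in A}x_i$ and $x_B=N^{-1}\sum_{j\in B}x_j$, and take
\[
b_j=u_j\quad(j\in A\cup B),\qquad b_k=\frac\kappa2\sin x_A\sin x_B\quad(k\in D).
\]
For $k\in D$, the first state derivatives of $b_k$ are bounded by $\kappa/(2N)$ and the second ones by $\kappa/(2N^2)$. So the dynamics are smooth and satisfy (H1) with $L=1$.

Keep the players in $D$ at $\chi$. Run the four-phase cycle of Step 1 for $A$ and $B$, where ``on'' now means $\chi$. It has at most $4n$ steps. All costs vanish when $B$ is off.

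Suppose that $B$ is on and that $r<|A|$ players of $A$ are on. On $\Omega_0$, at time $1+\tau$ with $\tau\in[0,1]$, we have $X_B=\tau$ and $X_A=r\tau/n$. Switching on one more player $i\in A$ raises $\sin X_A$ by at least $(\tau/n)\cos1$. Since $\sin\tau\ge\tau\sin1$, it raises each $X_{1+\tau,k}$, $k\in D$, by at least $\gamma_6\kappa\tau^3/n$. Off $\Omega_0$ all states vanish. Therefore $V_i$ increases by at least
\[
K^{-p}\cdot\frac12KN\eps_i^D\cdot\frac{\gamma_6\kappa}{4n}=\frac{\gamma_6}8\,\kappa K^{-\theta}\eps_i^D .
\]
Summing over $i\in A$ and using (\ref{cycle}) gives (\ref{low3}). Together with (\ref{low1}), this proves (ii). \hfill$\Box$

\paragraph{Proof of Corollary \ref{compare}.}
Here $p=2$, and states and controls are scalar. We read off three parts of the constants in \cite[Theorem 4.1]{BSDE}. Their $\tilde C_0^{i,k}$ dominates $c_{ik}$. Their $\sqrt{\Lambda_1}$ dominates a fixed multiple of $a_{ik}$. Their $\tilde C_1^{i,k}$ contains fixed multiples of $\sqrt{\Lambda_1}$ and of the sums displayed next. Dropping the other terms, which are nonnegative, gives
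\begin{equation}\label{drop}
\tilde C^{i,k}\ge c_{ik}+\frac{\gamma'}N\Big(a_{ik}+\sum_{j\ne i}\big(\|\partial^2_{x_jx_k}\Delta_{ik}\|_\infty+\|\partial^2_{x_ju_k}\Delta_{ik}\|_\infty\big)\Big),
\end{equation}
with $\gamma'>0$ independent of $N$ and the costs.

Let $\Sigma=\max_i\sum_{k\ne i}\tilde C^{i,k}$. Then $\dens(c)\le\Sigma$. The identity $\Delta_{ik}=\Delta_{ij}+\Delta_{jk}$ gives, for $k,j\ne i$,
\[
\ell_{ikj}\le\|\partial^2_{x_kx_j}\Delta_{ik}\|_\infty+\|\partial^2_{x_ku_j}\Delta_{ij}\|_\infty+c_{jk}.
\]
Sum over $k,j\ne i$ and use (\ref{drop}), exchanging $k$ and $j$ in the middle term. This yields $\eps_i\le\Sigma/\gamma'+\Sigma$, and (\ref{elem}) gives $\fB_0\le C'\Sigma$. Remark \ref{smooth} and Theorem \ref{main} then imply (\ref{old2}). \hfill$\Box$

\paragraph{Proof of Corollary \ref{threshold}.}
The upper bounds come from Theorem \ref{main}, and the lower bounds from Theorem \ref{lower}(ii). For $q>3$ we use the fact that the controls there are $[0,1]$-valued.

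Let $M'$ be the maximum over $S$ in (\ref{weak}). It equals $M_\theta(\eps)$ for $\theta\in\{0,1\}$, which proves (i). For $0<\theta<1$, the $r$-th largest $\eps_i$ is at most $M'(N/r)^\theta$. Hence $M_\theta(\eps)\le M'(1+\log N)^\theta$, which proves (ii).

In (iii), $\eps_i\in[1/4,1]$ for $i\le n$ and $\eps_i=0$ otherwise. Moreover $m_{ij}\le(2/N)\one_{i\le n}$, so $\dens(m)\le2n/N$. Thus $\fB_\theta\le3\kappa(n/N)^\theta$, while $M'\ge\frac14(n/N)^\theta$.

The averaged bound holds for $q\ge3$ by (\ref{elem}). For $q<3$ it fails by (iii) with $n=1$ and $N\to\infty$. \hfill$\Box$

\paragraph{Concluding remarks.}
Under (H1)--(H3), Theorems \ref{main} and \ref{lower}(i) determine the worst value of $\alpha^*$ up to a constant factor, for every array (\ref{data}). An individual game can have a smaller $\alpha^*$, since the arrays record neither signs nor the particular dynamics. Two points remain open. For smooth dynamics and moments of order strictly between $2$ and $3$, our bounds for general arrays differ by a power of $\log N$. Also, for $\theta>0$ our potential contains a correction defined by an infimum, and we do not know whether an ordinary cost functional attains the same bound.

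\section{Appendix: Proofs of Technical Lemmas}\label{s6}

\paragraph{Proof of Lemma \ref{order}.}
In any nonempty set $S$, the average over $i\in S$ of $\sum_{j\in S}(Q_{ij}+Q_{ji})$ is at most $2\dens(Q)$. Start from $S=I_N$. Place next in the order an element for which this sum is smallest, remove it from $S$, and repeat. \hfill$\Box$

\medskip
Both sensitivity estimates rest on the following inequality.

\begin{lemma}\label{gron}
Let $q\in[3/2,3]$. Suppose that $y_k\in\mathcal S^q$ satisfy $\mathrm dy_k=\beta_k\dd t+\zeta_k\dd W$, with
\[
\max\{|\beta_k|,|\zeta_k|\}\le L\sum_jw_{kj}|y_j|+\rho_k .
\]
Put $r_k=\|y_{0,k}\|_{L^q}+\|(\int_0^T\rho_k^2\dd t)^{1/2}\|_{L^q}$. Then $\|y_k\|_{\mathcal S^q}\le C(r_k+\kappa\av r)$.
\end{lemma}

\paragraph{Proof.}
Divide $[0,T]$ into intervals of equal length $\tau$, and let $v_k^n=\|\sup_{t\le n\tau}|y_{t,k}|\|_{L^q}$. The Burkholder--Davis--Gundy inequality holds with a constant $C_0$ that is independent of the dimensions and uniform for $q\in[3/2,3]$. Together with Minkowski's inequality on the $n$-th interval, it gives
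\[
v_k^n\le v_k^{n-1}+L(\tau+C_0\sqrt\tau)\big(v_k^n+\kappa\av{v^n}\big)+Cr_k .
\]
Choose $\tau$, depending only on $T$ and $L$, with $L(\tau+C_0\sqrt\tau)\le1/4$. Averaging over $k$ gives $\av{v^n}\le2\av{v^{n-1}}+C\av r$. Since $v_k^0\le r_k$, it follows that $\av{v^n}\le C\av r$ for all $n\le T/\tau$. Substituting back gives $v_k^n\le2v_k^{n-1}+C(r_k+\kappa\av r)$. Iteration completes the proof. \hfill$\Box$

\paragraph{Proof of Lemma \ref{first}.}
Apply Lemma \ref{gron} with $q=p$. For $y=X^\bu$ take $\rho_k=L(1+|u_k|)$, so that $r_k\le C$ by (H3) and $p\ge2$. For $y=X^\bu-X^\bv$ take $\rho_k=L|u_k-v_k|$, so that $r_k\le C\one_{k\in J}$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{second}.}
Put $\nu=|J|/N$. Lemma \ref{first} gives $\|U_k\|_{\mathcal S^p}\le C\kappa/N$ for $k\ne i$. This proves the claim when $\theta=0$ or $k\in J$. Writing
\[
U_i=(X_i^\bu-X_i^\bv)-(X_i^{\bu^{(i)}}-X_i^{\bv^{(i)}}),
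\]
we also get $\|U_i\|_{\mathcal S^p}\le C\nu$. With $J'=J\cup\{i\}$, it follows that
\begin{equation}\label{inside}
\sum_{j\in J'}\|U_j\|_{\mathcal S^p}\le C\nu .
\end{equation}

Now let $\theta>0$ and $k\notin J'$. Player $k$ uses the same control in all four profiles. Put $X^{\bu,s}=sX^\bu+(1-s)X^{\bu^{(i)}}$. For $\varphi_k\in\{b_k,\sigma_k\}$,
\[
\varphi_k(X^\bu,u_k)-\varphi_k(X^{\bu^{(i)}},u_k)=\sum_j\int_0^1\partial_{x_j}\varphi_k(X^{\bu,s},u_k)\,Y_j^{i,\bu}\dd s .
\]
Subtract the same identity for $\bv$, and set
\[
H_j=|X_j^\bu-X_j^\bv|+|X_j^{\bu^{(i)}}-X_j^{\bv^{(i)}}|\ge|X_j^{\bu,s}-X_j^{\bv,s}| .
\]
By (H1), the drift and the diffusion coefficient of $U_k$ are bounded by $L\sum_{j\notin J'}w_{kj}|U_j|+\rho_k$, where
\[
\rho_k=\frac{L\kappa}N\sum_{j\in J'}|U_j|+L\sum_jw_{kj}\,|Y_j^{i,\bv}|\,\big(H_k+H_j+\av H\big)^\theta .
\]

The first term has $\mathcal S^{p'}$ norm at most $C\kappa\nu/N$, by (\ref{inside}). For the second, Lemma \ref{first} and $k\notin J$ give $\|H_k+H_j+\av H\|_{\mathcal S^p}\le C(\one_{j\in J}+\nu)$. Since $1/p'=1/p+\theta/p$, H\"older's inequality bounds its $\mathcal S^{p'}$ norm by $C$ times
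\[
\sum_jw_{kj}w_{ji}(\one_{j\in J}+\nu^\theta)
=\frac{2\kappa}N\nu^\theta+\frac{\kappa^2}{N^2}\big(|J|+N\nu^\theta\big)\le\frac{4\kappa}N\nu^\theta .
\]
Hence $\|\rho_k\|_{\mathcal S^{p'}}\le C\kappa\nu^\theta/N$. Apply Lemma \ref{gron} with $q=p'$ to $y_k=U_k\one_{k\notin J'}$, taking $\rho_k=0$ for $k\in J'$. These processes start at zero, so the claim follows. \hfill$\Box$

\paragraph{Proof of Lemma \ref{regular}.}
Let $M=M_\theta(\eps)$. If $\theta=0$ or $M=0$, put $\tau_i=0$. Otherwise put $\tau_i=(M/N)(\eps_i/M)^{1/\theta}$, so that $\eps_i(s/N)^\theta=M(\tau_is/M)^\theta$. Since $r^\theta\le1+r$, in all cases
\begin{equation}\label{tau}
\sum_i\tau_i\le M,\qquad \eps_i(s/N)^\theta\le M+\tau_is\quad(s>0).
\end{equation}

Take the order $\prec$ of Lemma \ref{order} for $Q=m$, and set $\lambda_{ij}=\tau_i+m_{ij}\one_{j\prec i}$. Define
\[
\hat\psi_i(\bu)=\inf\Big\{\psi_i(\bv)+\sum_{j:\,v_j\ne u_j}\lambda_{ij}\ :\ \bv\in\cA^{(N)},\ v_i=u_i\Big\},\qquad
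\Psi=\sum_i\hat\psi_i .
\]
The choice $\bv=\bu$ gives $\hat\psi_i\le\psi_i$. The hypothesis and (\ref{tau}) bound every term of the infimum from below. Together they give
\begin{equation}\label{sandwich}
0\le\psi_i-\hat\psi_i\le\eta+M+\sum_{j\succ i}m_{ij}.
\end{equation}
In particular, $\Psi$ is finite.

Consider a deviation of player $i$. By (\ref{sandwich}), $|\delta\psi_i-\delta\hat\psi_i|$ is at most the right side of (\ref{sandwich}). For $k\ne i$, the deviation leaves the constraint $v_k=u_k$ unchanged, and it alters each penalty in the definition of $\hat\psi_k$ by at most $\lambda_{ki}$. Therefore
\[
\sum_{k\ne i}|\delta\hat\psi_k|\le\sum_{k\ne i}\lambda_{ki}\le M+\sum_{k\succ i}m_{ki}.
\]
Adding the two estimates and using Lemma \ref{order} gives $|\delta\psi_i-\delta\Psi|\le\eta+2M+2\dens(m)$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{COP} O.~Candogan, A.~Ozdaglar and P.~A.~Parrilo. Dynamics in near-potential games. \emph{Games and Economic Behavior}, 82:66--90, 2013.

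\bibitem{GLMSW} X.~Guo, Xinyu Li, C.~Maheshwari, S.~Sastry and M.~Wu. Markov $\alpha$-potential games. arXiv:2305.12553, 2023.

\bibitem{GLZ} X.~Guo, Xinyu Li and Y.~Zhang. An $\alpha$-potential game framework for $N$-player dynamic games. arXiv:2403.16962, 2024.

\bibitem{GLZj} X.~Guo, Xinyu Li and Y.~Zhang. Distributed games with jumps: An $\alpha$-potential game approach. arXiv:2508.01929, 2025.

\bibitem{BSDE} X.~Guo, Xun Li and L.~Zhang. BSDE approach for $\alpha$-potential stochastic differential games. arXiv:2507.13256, 2025.

\bibitem{GWZ} X.~Guo, M.~Wang and Y.~Zhang. Limit theory for $N$-player $\alpha$-potential games. arXiv:2606.09815, 2026.

\bibitem{HS} C.~Hao and J.~Shi. An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic differential games. arXiv:2608.04386, 2026.

\bibitem{LZ} Xun Li and L.~Zhang. Closed-loop $\alpha$-potential stochastic differential games via a BSDE approach. arXiv:2609.09756, 2026.

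\bibitem{MB} D.~W.~Matula and L.~L.~Beck. Smallest-last ordering and clustering and graph coloring algorithms. \emph{Journal of the ACM}, 30:417--427, 1983.

\bibitem{McS} E.~J.~McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem{MS} D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{Nash} J.~F.~Nash. Equilibrium points in $n$-person games. \emph{Proceedings of the National Academy of Sciences}, 36:48--49, 1950.

\bibitem{RJPKT} K.~Rokade, A.~Jain, F.~Parise, V.~Krishnamurthy and \'E.~Tardos. Asymmetric network games: $\alpha$-potential function and learning. arXiv:2508.06619, 2025.

\end{thebibliography}

\end{document}
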